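# Uniform Central Limit Theorems for pregaussian classes by Lindeberg replacement

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Radulović and Wegkamp on weak convergence of smoothed empirical processes indexed by a $P$-pregaussian class. The summands are replaced, one at a time, by Gaussian vectors of larger variance, and Jensen's inequality shows that no replacement lowers the expected soft maximum. The proof does not call on symmetrization, Bernstein's inequality, chaining or any Gaussian comparison theorem.

*Keywords and phrases:* smoothed empirical processes, pregaussian classes, Lindeberg's method, uniform central limit theorems.

## 1. Introduction

Consider independent observations $X_1,X_2,\ldots$ with law $P$, and a class $\mathcal F$ of square integrable functions with $\sup_{f\in\mathcal F}|Pf|<\infty$. The class is $P$-pregaussian if the centered Gaussian process $\mathbb G_P$ with covariance $Pfg-PfPg$ has a tight version in $\ell^\infty(\mathcal F)$. This property does not force the empirical process

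$$\mathbb G_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\{f(X_i)-Pf\},\quad f\in\mathcal F,$$

to converge. For uniformly bounded classes, Giné and Zinn [6] showed that the only further requirement is control of the oscillation of $\mathbb G_n$ over $L^2(P)$ distances of order $n^{-1/4}$. Other estimators of $P$ can behave better than the empirical measure, and can converge over classes that are not $P$-Donsker, see [5, 10, 11, 12].

Radulović and Wegkamp [13, Theorem 1] proved a general criterion of this kind, related to [5, Theorem 3]. It covers every estimator of the form $\widehat P_nf=n^{-1}\sum_{i=1}^nY_{n,i}(f)$, where $Y_{n,1},\ldots,Y_{n,n}$ are i.i.d. processes that are linear in $f$. Its conclusion concerns the centered process

$$\widehat{\mathbb G}_n^0(f)=\frac1{\sqrt n}\sum_{i=1}^n\{Y_{n,i}(f)-\mathbb EY_{n,i}(f)\}.\tag{1}$$

The proof in [13] follows [6]. After passing to a finite net, it uses five tools:

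- Sudakov's minoration, to bound the size of the net;
- a symmetrization inequality, to introduce random signs;
- Bernstein's inequality with a union bound, to control all empirical distances in the net;
- a comparison of random signs with Gaussian multipliers;
- Fernique's comparison theorem, applied conditionally on the data.

We keep the net and replace all five tools by one inequality, Lemma 2 below, which is proved from scratch. Sudakov's bound follows from the same lemma, so it need not be quoted either.

Inequalities like Lemma 2 are known. One is derived in [3, Lemma C.2] from chaining and the majorizing measure theorem, and one in [7, Lemma 3.1] through comparison of Gaussian processes. One-sided Gaussian comparisons for extreme eigenvalues appear in [14]. Our contribution is the elementary proof, which reads a single identity for the function $\log\sum_te^{x_t}$ in two directions.

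The surrounding ideas are borrowed. Replacing one summand at a time is Lindeberg's method [9]. Chatterjee combined it with the function $\log\sum_te^{x_t}$ in [1], and used that function to prove the Sudakov–Fernique inequality in [2]. Attaching an independent normal variable to each cell of a partition is a classical device from Fernique's comparison of Gaussian moduli of continuity, see [4] and [6, Theorem 2.17].

Section 2 states the theorem and ends with its complete proof. Section 3, which the proof does not use, shows why two points in the printed hypotheses of [13] must be read as they are used in that paper.

## 2. General result

Write $\|f\|=(Pf^2)^{1/2}$, $\sigma_f^2=Pf^2-(Pf)^2$ and $\mathcal F'=\{f-g:f,g\in\mathcal F\}$. Outer expectation is denoted by $\mathbb E^*$, and a supremum over the empty set is zero.

**Theorem 1** (Radulović and Wegkamp [13]). *Let $\mathcal F$ be $P$-pregaussian. Suppose that $|Y_{n,i}(f)|\le K_n$ for all $i$ and all $f\in\mathcal F$, where $0<K_nn^{-1/2}\to0$, and that the following conditions hold.*

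*(A1) For each $f$ in the linear span of $\mathcal F$, $\widehat{\mathbb G}_n^0(f)$ converges in law to $N(0,\sigma_f^2)$.*

*(A2) For some $c\ge1$ and every $\delta>0$,*

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F':\ K_nn^{-1/2}\le Pf^2\le\delta}\frac{\mathbb E[Y_{n,1}^2(f)]}{Pf^2}\le c.$$

*(A3) $\mathbb E^*R_n\to0$, where*

$$R_n=\sup_{f\in\mathcal F':\ Pf^2\le K_nn^{-1/2}}|\widehat{\mathbb G}_n^0(f)|.$$

*Then the process (1) converges weakly in $\ell^\infty(\mathcal F)$ to the tight Gaussian process $\mathbb G_P$.*

**Remark.** These are the hypotheses as they are used in the proof in [13], where (A1) is applied to linear combinations and (A2) and (A3) to differences. Our standing assumption $\sup_{\mathcal F}|Pf|<\infty$ is also in force there, because $\sqrt n(\widehat P_n-P)$ belongs to $\ell^\infty(\mathcal F)$ and $|\widehat P_nf|\le K_n$.

The printed (A3) has $K_n^2n^{-1/2}$, whereas the proof in [13] works with $K_nn^{-1/2}$. For $K_n\ge1$ the printed condition implies ours. For $K_n<1$ it is not sufficient, by Proposition 4.

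**Remark.** It is enough to check (A1) on $\mathcal F\cup\mathcal F'$. For fixed $f$, the normalized summands in (1) tend to zero uniformly. Lindeberg's theorem, applied along subsequences, then shows that (A1) for $f$ is equivalent to $\operatorname{Var}Y_{n,1}(f)\to\sigma_f^2$. Polarization extends this convergence from $\mathcal F\cup\mathcal F'$ to the span.

### Proofs

The letter $Z$, with or without subscripts, denotes standard normal variables that are independent of each other and of everything else. Besides the finite dimensional central limit theorem and the basic theory of weak convergence, we use two textbook facts.

First, if $\mathcal F$ is $P$-pregaussian, then it is totally bounded for the semimetric $\sigma_{f-g}$, the paths of $\mathbb G_P$ are almost surely uniformly continuous for this semimetric, and $\mathbb E\sup_{\mathcal F}|\mathbb G_P|<\infty$; see [15, Example 1.5.10 and Appendix A.2]. Second, there is an absolute constant $\kappa>0$ such that

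$$\kappa\sqrt{\log m}\le\mathbb E\max_{j\le m}Z_j\le\sqrt{2\log m},\qquad m\ge1;\tag{2}$$

see [8, Section 3.3].

Let $A>0$ be the absolute constant defined by $\mathbb E\log(1+A^2Z^2/2)=2$.

**Lemma 2.** *Let $T$ be a finite set, let $B>0$, and let $\xi$ and $\gamma$ be centered random vectors in $\mathbb R^T$, with $\gamma$ Gaussian. Suppose that*

$$|\xi_s-\xi_t|\le B\quad\text{and}\quad\mathbb E(\xi_s-\xi_t)^2\le\mathbb E(\gamma_s-\gamma_t)^2\qquad\text{for all }s,t\in T.$$

*Then independent copies $\xi^{(1)},\ldots,\xi^{(n)}$ of $\xi$ satisfy*

$$\mathbb E\max_{t\in T}\frac1{\sqrt n}\sum_{i=1}^n\xi_t^{(i)}\le A\,\mathbb E\max_{t\in T}\gamma_t+\frac{B\log|T|}{\sqrt n}.$$

*Proof.* By scaling we may take $B=1$, so that $v_{st}:=\mathbb E(\xi_s-\xi_t)^2\le1$. Put $L(x)=\log\sum_te^{x_t}$. We claim that

$$\mathbb EL(x+\xi)\le\mathbb EL(x+A\gamma)\qquad\text{for every }x\in\mathbb R^T.\tag{3}$$

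Fix $x$. The weights $p_t=e^{x_t-L(x)}$ sum to one, and

$$\Lambda(u):=L(x+u)-L(x)=\log\sum_tp_te^{u_t}.$$

Multiplying the sums for $u$ and $-u$ gives the identity

$$\Lambda(u)+\Lambda(-u)=\log\sum_{s,t}p_sp_t\cosh(u_s-u_t).\tag{4}$$

First take $u=\xi$. Concavity of the logarithm gives $\mathbb E\Lambda(-\xi)\ge-\sum_tp_t\mathbb E\xi_t=0$. Since $\cosh y\le1+y^2$ for $|y|\le1$, and $\log(1+y)\le y$, we get from (4) that

$$\mathbb E\Lambda(\xi)\le\sum_{s,t}p_sp_tv_{st}.$$

Now take $u=A\gamma$, which has the same law as $-A\gamma$. We use, in this order, concavity of the logarithm, the bound $\cosh y\ge1+y^2/2$, and the bound $\log(1+vy)\ge v\log(1+y)$ for $0\le v\le1$ and $y\ge0$:

$$\begin{aligned}
2\,\mathbb E\Lambda(A\gamma)&\ge\sum_{s,t}p_sp_t\,\mathbb E\log\cosh\{A(\gamma_s-\gamma_t)\}\\
&\ge\sum_{s,t}p_sp_t\,\mathbb E\log(1+v_{st}A^2Z^2/2)\\
&\ge2\sum_{s,t}p_sp_tv_{st}.
\end{aligned}$$

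The last two displays prove (3).

Let $\gamma^{(1)},\ldots,\gamma^{(n)}$ be independent copies of $\gamma$, independent of the $\xi^{(i)}$. Replace $\xi^{(i)}$ by $A\gamma^{(i)}$ for $i=1,\ldots,n$ in turn, each time applying (3) conditionally on the other summands. As $\max_tx_t\le L(x)\le\max_tx_t+\log|T|$, we obtain

$$\mathbb E\max_t\sum_i\xi_t^{(i)}\le\mathbb EL\Big(\sum_i\xi^{(i)}\Big)\le\mathbb EL(A\sqrt n\,\gamma)\le A\sqrt n\,\mathbb E\max_t\gamma_t+\log|T|.\qquad\square$$

We now return to the pregaussian class $\mathcal F$. Call a set $r$-separated if $\|f-g\|>r$ for any two of its distinct elements. Let $N(r)$ be the largest size of an $r$-separated subset of $\mathcal F$. It is finite, because $\|f-g\|^2=\sigma_{f-g}^2+(Pf-Pg)^2$ and the means are bounded.

The Gaussian process $W(f)=\mathbb G_P(f)+Z\,Pf$ satisfies $\mathbb E\{W(f)-W(g)\}^2=\|f-g\|^2$. By uniform continuity and dominated convergence,

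$$\omega(\delta):=\mathbb E\sup_{f,g\in\mathcal F:\ \|f-g\|\le\delta}|W(f)-W(g)|\to0\quad\text{as }\delta\to0.$$

The next lemma is Sudakov's classical bound [6, Theorem 2.16].

**Lemma 3.** *We have $r^2\log N(r)\to0$ as $r\to0$.*

*Proof.* Fix $r,\delta>0$. The class is covered by $N(\delta)$ closed balls of radius $\delta$ with centers in $\mathcal F$. One of them, with center $u$ say, contains an $r$-separated set $T\subset\mathcal F$ with $|T|\ge N(r)/N(\delta)$.

Apply Lemma 2 with $B=r$, $\gamma_t=W(t)-W(u)$ and $\xi_t=r\varepsilon_t/2$, where the $\varepsilon_t$ are independent symmetric signs, and let $n\to\infty$. The maxima on the left have second moments at most $r^2|T|$, so the central limit theorem gives

$$\frac r2\,\mathbb E\max_{t\in T}Z_t\le A\,\omega(\delta).$$

By (2), $r^2\log N(r)\le r^2\log N(\delta)+\{2A\omega(\delta)/\kappa\}^2$. Let $r\to0$ and then $\delta\to0$. $\square$

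*Proof of Theorem 1.* Write $S_n=\widehat{\mathbb G}_n^0$, $r_n=K_n^{1/2}n^{-1/4}$ and $C=\sqrt{2c}$. Fix $\delta>0$, a maximal $\delta$-separated set $D\subset\mathcal F$, and a map $\pi:\mathcal F\to D$ with $\|f-\pi f\|\le\delta$. Necessarily $\pi u=u$ for $u\in D$.

In each cell $\pi^{-1}(u)$ choose a maximal $r_n$-separated subset containing $u$, and let $T_n$ be the union of these subsets. Then $|T_n|\le N(\delta)N(r_n)$. Every $f\in\mathcal F$ is within $r_n$ of a point of $T_n$ in its own cell, so

$$\sup_{\mathcal F}|S_n-S_n\circ\pi|\le R_n+\max_{t\in T_n}|S_n(t-\pi t)|.\tag{5}$$

For $t\in T_n$ define

$$\xi_t=Y_{n,1}(t-\pi t)-\mathbb EY_{n,1}(t-\pi t),\qquad\gamma_t=C\{W(t)-W(\pi t)+2\delta Z_{\pi t}\}.$$

Clearly $|\xi_s-\xi_t|\le8K_n$. Distinct points $s,t\in T_n$ in the same cell satisfy $r_n<\|s-t\|\le2\delta$. Hence, for large $n$, (A2) gives for all such pairs

$$\mathbb E(\xi_s-\xi_t)^2\le C^2\|s-t\|^2=\mathbb E(\gamma_s-\gamma_t)^2.$$

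The choice $s=\pi t$ shows that $\mathbb E\xi_t^2\le C^2\delta^2$ for every $t\in T_n$. For $s$ and $t$ in different cells we therefore have

$$\mathbb E(\xi_s-\xi_t)^2\le4C^2\delta^2\le\mathbb E\{2C\delta(Z_{\pi s}-Z_{\pi t})\}^2\le\mathbb E(\gamma_s-\gamma_t)^2.$$

Thus Lemma 2 applies to both $\xi$ and $-\xi$. The two maxima $\max_t\{\pm S_n(t-\pi t)\}$ are nonnegative because $D\subset T_n$. Adding the two bounds and using (2), we find

$$\mathbb E\max_{t\in T_n}|S_n(t-\pi t)|\le2AC\left\{\omega(\delta)+2\delta\sqrt{2\log N(\delta)}\right\}+16r_n^2\log\{N(\delta)N(r_n)\}.$$

By Lemma 3, the second term on the right vanishes as $n\to\infty$, and the first as $\delta\to0$. Together with (5) and (A3), this yields

$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb E^*\sup_{\mathcal F}|S_n-S_n\circ\pi|=0.\tag{6}$$

Finally, let $h$ be a bounded 1-Lipschitz function on $\ell^\infty(\mathcal F)$. Since $D$ is finite, (A1) and the Cramér–Wold device give $\mathbb Eh(S_n\circ\pi)\to\mathbb Eh(\mathbb G_P\circ\pi)$. Hence

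$$\limsup_{n\to\infty}|\mathbb E^*h(S_n)-\mathbb Eh(\mathbb G_P)|\le\limsup_{n\to\infty}\mathbb E^*\sup_{\mathcal F}|S_n-S_n\circ\pi|+\mathbb E\sup_{\mathcal F}|\mathbb G_P-\mathbb G_P\circ\pi|.$$

As $\delta\to0$, the first term on the right vanishes by (6), and the second by uniform continuity and dominated convergence. Bounded Lipschitz functions determine weak convergence [15, Theorem 1.3.4], so the proof is complete. $\square$

## 3. The form of the hypotheses

The statement printed in [13] does not mention differences, and its condition (A3) has $K_n^2$ in place of $K_n$. Neither point can be taken literally in general.

**Proposition 4.** *The conclusion of Theorem 1 can fail under either of the following changes:*

*(a) the bound $K_nn^{-1/2}$ in (A3) is replaced by $K_n^2n^{-1/2}$, and $K_n<1$ is allowed;*

*(b) the suprema in (A2) and (A3) are taken over $\mathcal F$ instead of $\mathcal F'$, with either bound in (A3).*

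### Proof

Let $P$ be uniform on $[0,1]$, and let $\phi_{k,j}$, $k,j\ge1$, be distinct Rademacher functions. We choose integers $m_k$ and $4=n_0<n_1<\cdots$ recursively, and write $a_k=(10\sqrt{n_k})^{-1/2}$.

Given $n_{k-1}$, take $m_k$ so large that $\mathbb P\{a_{k-1}\max_{j\le m_k}Z_j>1\}>1/2$. By the central limit theorem, we can then take $n_k$ so large that $a_km_k\le2^{-k}$ and

$$\mathbb P\Big\{a_{k-1}\max_{j\le m_k}\mathbb G_{n_k}(\phi_{k,j})>1\Big\}>\frac12.\tag{7}$$

The class $\mathcal F=\{0\}\cup\{a_k\phi_{k,j}:k\ge1,\ j\le m_k\}$ is compact in $L^2(P)$, with $0$ as its only limit point. It is $P$-pregaussian because $\sum_k\sum_{j\le m_k}a_k|Z_{k,j}|<\infty$ almost surely. Define $Y_{n,i}$ by linearity from $Y_{n,i}(1)=1$ and

$$Y_{n,i}(a_k\phi_{k,j})=b_{n,k}\,\phi_{k,j}(X_i),\qquad b_{n,k}=\begin{cases}0,&n<n_k,\\ a_{k-1},&n=n_k,\\ a_k,&n>n_k.\end{cases}$$

Condition (A1) holds, since each $f$ in the span satisfies $Y_{n,i}(f)=f(X_i)$ for large $n$. However, (7) and $a_k\to0$ show that $\widehat{\mathbb G}_n^0$ is not asymptotically equicontinuous at $0$. It therefore does not converge weakly to $\mathbb G_P$.

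For (a), take $K_n=1/4$, which exceeds $a_0$. Given a nonzero $f\in\mathcal F'$, let $k$ be the smallest index for which some $\phi_{k,j}$ occurs in $f$. Then $a_k^2\le Pf^2\le2a_k^2$.

- If $Pf^2\le n^{-1/2}/16$, then $n<n_k$ and $Y_{n,i}(f)=0$. So the modified (A3) holds.
- If $Pf^2\ge n^{-1/2}/4$, then $n>n_k$ and $b_{n,l}\le a_k$ for all $l\ge k$. So $\mathbb E[Y_{n,1}^2(f)]\le2a_k^2\le2Pf^2$, and (A2) holds.

For (b), use the class $1+\mathcal F$ with $K_n=2$. The centered process is unchanged. Every member of this class has $Pf^2\ge1$, so the modified (A2) holds with $c=4$, and the supremum in the modified (A3) is eventually over the empty set. $\square$
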